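\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Stable and fast phase retrieval with background information\\ at every oversampling ratio above two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of $n$ pixels is surrounded by $k$ known Gaussian pixels, and the $m=n+k$ Fourier intensities of the whole $d$-dimensional frame are measured. Counting equations shows that about $n$ background pixels are necessary. We prove that $k\ge(1+\varepsilon)n$ already allows stable and efficient recovery of any fixed sample, without an initial guess. For samples without tall spectral peaks, our algorithm takes $m^{1+o(1)}$ arithmetic operations and amplifies the noise by $m^{o(1)}$. For arbitrary polynomially bounded samples, the amplification is polynomial, and the running time is polynomial for $d=1$ and quasi-polynomial for $d\ge2$. We also determine the conditioning of the problem. For a white Gaussian sample the Lipschitz constant of the inverse map is $\exp(\Theta((\log m)^{1/(d+1)}))$ at every fixed ratio $m/n>2$, while noise that is spread over the detector is amplified only by a constant.\\
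$\mathbf{keywords}$: phase retrieval, background information, oversampling ratio, stability, computational complexity
\end{abstract}

\section{Introduction}
Fourier phase retrieval asks for an array $z$, given the squared moduli of its discrete Fourier transform:
\begin{equation}\label{pr}
\mathbf{Find}~z\qquad\mathrm{s.t.}\quad|\hat z_j|^2=b_j\ \text{ for every frequency }j.
\end{equation}
It is the basic inverse problem of crystallography and coherent diffraction imaging \cite{overview}. Since the phases in \eqref{pr} are free, part of $z$ has to be known in advance. Miao, Sayre and Chapman \cite{MSC} defined the oversampling ratio as the number of all pixels divided by the number of unknown ones, and argued from a count of equations that any ratio above two should suffice. This count says nothing about noise or computation. With a support constraint alone the problem can be very badly conditioned \cite{BEGM}, and the usual projection methods may stagnate \cite{Fienup}.

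A known reference helps. If it lies far enough from the sample, the problem becomes linear \cite{holo,HNS}. Without this separation there are references for which uniqueness fails \cite{NX}.

Yuan and Wang \cite{YW} proposed to fill the rest of the frame with a known Gaussian background. For a 1-D sample of length $n$ they proved uniqueness with $k\ge3n-1$ background pixels, that is, at ratio $4$. In their experiments projected gradient descent became reliable near $k=6n$. They asked how far the background can be shortened, and for efficient methods with a convergence proof. Yuan, Yang, Leng and Wang \cite{YYLW} obtained uniqueness at ratio $2^d+2$ in dimension $d$. They also gave a locally convergent Douglas--Rachford method and a convex method for sufficiently large backgrounds. Both uniqueness proofs keep only the entries of the autocorrelation that are linear in the sample, and the stability bound of \cite{YYLW} is expressed through the singular values of this linear system. Near ratio two there are almost no such entries.

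Other models suggest that computation may be hard near the counting limit. For complex signals and generic measurements the limit is also $2$, but approximate message passing needs ratio about $2.027$ for Gaussian matrices and $2.265$ for column-unitary ones \cite{MLKZ}. Lattice reduction reaches the limit for real Gaussian measurements, under exponentially small noise \cite{SZB}. Such gaps can also be removed by designing a spatially coupled sensing matrix \cite{PHV}, which a single diffraction pattern does not allow.

This paper treats both questions of \cite{YW} at the counting limit. Fix $d$ and $\varepsilon>0$, let $k\ge(1+\varepsilon)n$ and $m=n+k$, and put
\[
L=(\log m)^{1/(d+1)}.
\]
Let $B\ge2$ bound the Fourier amplitudes, in units of the standard deviation of the background. For every fixed, polynomially bounded sample, the following hold with high probability.
\begin{itemize}
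\item The inverse map is globally Lipschitz at the sample, with constant $(Be^L)^{O(1)}$. If the amplitudes have bounded moments, noise with bounded fourth moment is amplified by a factor independent of $m$ (Theorem \ref{stab}).
\item An algorithm recovers the sample with noise amplification $(Be^L)^{O(1)}$. It uses $m\exp(O(L+\log B)^d)$ operations per bit of accuracy. This is $m^{1+o(1)}$ when $\log B=o((\log m)^{1/d})$, and it is always polynomial when $d=1$ (Theorem \ref{alg}).
\item The ratio two and the exponent $1/(d+1)$ cannot be improved (Section 4).
\end{itemize}
The background may be much fainter than the sample, so these are not perturbation results for a linear problem. The main step (Theorem \ref{local}) shows that each Fourier coefficient of the sample is nearly determined by the intensities at $O(L+\log B)^d$ neighbouring frequencies. Such a patch is small enough to be searched exhaustively.

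Section 2 proves this local statement and the stability theorem. Section 3 gives the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

\section{Stability of phase retrieval with background information}
The frame is $G=(\Z/M\Z)^d$, with $m=M^d$ pixels. The sample $x$ is a real array supported in a cube $S$ of $n$ pixels. The background $y$ vanishes on $S$, and its other $k=m-n$ entries are independent with laws $\mathcal N(\mu_s,1)$. The means are arbitrary, and the unit variance is only a choice of scale. With $z=x+y$ and the unitary transform $\hat z_j=m^{-1/2}\sum_sz_se^{-2\pi i s\cdot j/M}$, the problem is
\begin{equation}\label{model}
\mathbf{Find}~x\qquad\mathrm{s.t.}\quad|\hat x_j+\hat y_j|^2=b_j\ \ (j\in G),\qquad\operatorname{supp}x\subset S.
\end{equation}

In Sections 2 and 3 we assume $k\ge(1+\varepsilon)n$. Constants depend only on $d$ and $\varepsilon$, an unnumbered $C$ may change from line to line, and $m$ is sufficiently large. We call $B$ a \emph{spectral bound} if
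\[
2\le B\le m^{10},\qquad\|\hat y\|_\infty\le B,\qquad\|\hat z\|_\infty\le B.
\]
The exponent $10$ could be any fixed number. If $\mu=0$, the last two inequalities hold for $B=\|\hat x\|_\infty+3\sqrt{\log m}$ with probability at least $1-1/m$. We write $\|f\|_{(p)}=m^{-1/p}\|f\|_p$ for the averaged norms.

\begin{theorem}\label{stab}
Fix any sample $x$. For a real array $x'$ supported in $S$, let $b'$ be the intensities of $x'+y$.

(a) With probability at least $1-1/m$, for every spectral bound $B$, every $x'$ and every $1\le p\le\infty$,
\[
\|\hat x'-\hat x\|_p\le(Be^L)^C\,\|b'-b\|_p .
\]

(b) Let $0<t<1$. With probability at least $1-t-1/m$, if a spectral bound exists, then every $x'$ satisfies
\[
\|x'-x\|_{(2)}\le t^{-1}\big(2+\|\hat z\|_{(C)}\big)^C\,\|b'-b\|_{(4)} .
\]
\end{theorem}

The factor in (b) stays bounded in probability as $m\to\infty$ if $\mu=0$ and either $\hat x$ is bounded or $x$ is white Gaussian with bounded variance. We first fix notation and prove four lemmas.

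\subsection{Band-limited arrays}
Put $u=\hat x$, $v=\hat y$ and $w=u+v$. They lie in the real Euclidean space $\Hs=\{f\in\C^G:f_{-j}=\overline{f_j}\}$. For complex numbers or vectors, $\ip{\cdot}{\cdot}$ is the real part of the Hermitian product.

Choose $\beta>0$ and $\alpha_i=\alpha_0+2i\beta$ with $(2+\varepsilon)^{-1}<\alpha_0^d<\alpha_2^d<1/2$. For $i=0,1,2$, let $V_i\subset\Hs$ consist of the transforms of real arrays supported in $\{|s|\le\alpha_iM/2\}$. On indices, $|\cdot|$ is the maximum norm. Let $P_i$ be the orthogonal projection onto $V_i$, and $Q_i=I-P_i$. After a translation, $S$ is centred at the origin and lies in the smallest of these cubes. Thus, for a constant $\varepsilon_0\in(0,1/4)$,
\begin{equation}\label{basic}
u\in V_0,\qquad\dim V_2\le(1-4\varepsilon_0)\,m/2,\qquad\operatorname{Cov}(w)\succeq Q_2 .
\end{equation}
The function $D(c,j)=\min(|j-c|,|j+c|)$ on $G\times G$ satisfies the triangle inequality. Define patches and weights by
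\[
\Lambda(c,R)=\{j:D(c,j)\le R\},\qquad W(c,j)=(1+D(c,j))^{-d-1}.
\]

\begin{lemma}\label{window}
For each $\theta\in(0,1]$ there is $\gamma=\gamma(\theta)\in(0,1]$ such that, for all $c\in G$ and all $R$ large in terms of $\theta$, there is an even function $\psi:G\to[0,1]$ with $\psi V_0\subset V_1$, $\psi V_1\subset V_2$ and
\[
\sum_{j\in\Lambda(c,R)}(1-\psi_j)+\sum_{j\notin\Lambda(c,(1+\theta)R)}\psi_j\le e^{-\gamma R},
\qquad\psi_j\le(5R)^{d+1}W(c,j).
\]
\end{lemma}
\begin{proof}
Let $t=\theta R/2$, $q=\lfloor\beta t/3\rfloor$ and $p=\lceil\beta M/q\rceil$. On $\Z/M\Z$ consider the power
\[
\Big(\frac{\sin(\pi pj/M)}{p\sin(\pi j/M)}\Big)^{2q}
\]
of the Fej\'er kernel. It is the transform of an array supported in $|s|\le q(p-1)\le\beta M$. It equals $1$ at $j=0$ and is at most $(t/(6|j|))^{2q}$ elsewhere. Let $\phi$ be its $d$-fold tensor product, normalized to have sum $1$. For $r\ge t$ and large $R$,
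\[
\sum_{|j|>r}\phi_j\le2d(1+r)\big(t/(6r)\big)^{2q}\le e^{-q}(t/r)^{d+1}.
\]
Put $\psi=\phi*1_{\Lambda(c,R+t)}$. Its inverse transform is supported in $|s|\le\beta M$, which gives the inclusions. Taking $r=t$ bounds the two sums by $2|\Lambda(c,R+t)|e^{-q}\le e^{-\gamma R}$. The pointwise bound is trivial for $D(c,j)\le4R$, and otherwise follows by taking $r=D(c,j)/2$.
\end{proof}

We use the following classical facts \cite{Boas}. If $F$ is entire of exponential type at most $\sigma$ and $|F|\le1$ on $\R$, then $|F'|\le\sigma$ on $\R$, $|F(\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|}$, and
\begin{equation}\label{poisson}
\log|F(\zeta)|\le\sigma\operatorname{Im}\zeta+\frac1\pi\int_\R\frac{\operatorname{Im}\zeta}{|t-\zeta|^2}\log|F(t)|\,dt\qquad(\operatorname{Im}\zeta>0).
\end{equation}
If $\sigma<\pi$, Cartwright's theorem gives $\sup_\R|F|\le C(\sigma)\sup_\Z|F|$.

Every $h\in V_1$ extends to an $M$-periodic trigonometric polynomial on $\R^d$, of type at most $\pi\alpha_1<\pi$ in each variable. Cartwright's theorem, applied to one variable at a time, gives
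\begin{equation}\label{cart}
\sup\nolimits_{\R^d}|h|\le C_0\|h\|_\infty .
\end{equation}

\begin{lemma}\label{count}
There is a constant $C_1$ with the following property. Let $h\in V_1$, $\sup_{\R^d}|h|\le1$, and $|h(\xi)|\ge e^{-r}$ for some $\xi\in\R^d$ and an integer $r\ge1$. Then at least $r^d$ points $j\in\Z^d$ satisfy $|j-\xi|\le C_1r$ and $|h(j)|\ge e^{-C_1r}$.
\end{lemma}
\begin{proof}
First let $F$ be a function of one variable, of type at most $\pi\alpha_1$, bounded by $1$ on $\R$, with $|F(\xi)|\ge e^{-r}$. Since $|F'|\le\pi$, there is $t_0$ within $e^{-r}/8$ of $\xi$ such that $\dist(t_0,\Z)\ge e^{-r}/8$ and $|F(t_0)|\ge e^{-r}/2$. For a large integer $A$ put
\[
X=\{j\in\Z:|j-t_0|\le Ar,\ |F(j)|\ge e^{-Ar}\},
\]
and suppose $|X|<r$. With $\operatorname{sinc}t=(\sin t)/t$, the function
\[
H(t)=F(t)\,\operatorname{sinc}^{4r}\Big(\frac{(1-\alpha_1)(t-t_0)}{4r}\Big)\prod_{i\in X}\frac{t-i}{t_0-i}
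\]
is square integrable, has type less than $\pi$, and vanishes on $X$. Its cardinal series gives
\[
e^{-r}/2\le|H(t_0)|\le\sum\nolimits_{j\notin X}|H(j)|.
\]
The $(i+1)$th nearest integer to $t_0$ is at distance at least $i/2$. So at a point $j$ with $|j-t_0|=s$, the product over $X$ has modulus at most
\[
(1+8e^rs)\prod_{i=1}^r(1+2s/i)\le(1+8e^rs)\,e^r(1+2s/r)^r .
\]
The terms with $s\le Ar$ therefore add up to at most $(2Ar+1)(1+8Are^r)e^r(1+2A)^re^{-Ar}$. Each term with $s>Ar$ is at most $9s(Cr^3/s^3)^r$, and these add up to at most $Cr^2(C/A)^r$. For a large constant $A$, both totals are below $e^{-r}/8$ for all $r\ge1$. This contradiction shows that $|X|\ge r$.

Now apply this to the coordinates of $\xi$ in turn, with $r,Ar,\dots,A^{d-1}r$ in place of $r$. Each step replaces one coordinate by at least $r$ integers.
\end{proof}

The next lemma finds a scale at which $h$ is not very small on a fixed fraction of a patch. It is essential that this fraction does not depend on $a_1$.

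\begin{lemma}\label{flat}
There is a constant $c_0>0$ such that for each $a_1>0$ there is an integer $J$ with the following property. Let $\ell_1$ be large in terms of $a_1$, with $2^{J+2}\ell_1<M$. Let $h\in V_1$, $\sup_{\R^d}|h|\le1$ and $|h_c|\ge e^{-\ell_1}$. Then for some $R\in\{2^i\ell_1:2\le i\le J+1\}$, at least $c_0R^d$ points $j\in\Lambda(c,R)$ satisfy $|h_j|\ge e^{-a_1R}$.
\end{lemma}
\begin{proof}
For a Euclidean unit vector $\omega$, the function $F(\zeta)=h(c+\zeta\omega)$ has type at most $\pi\sqrt d$. On the circle $|\zeta|=\ell_1$, the subharmonic function $\log|F|$ is at most $\pi\sqrt d\,\ell_1$ and has mean at least $-\ell_1$. Hence $\log|F(\zeta)|\ge-C\ell_1$ at some point of the circle with $\operatorname{Im}\zeta\ge\ell_1/2$. By \eqref{poisson}, $\int_{\ell_1}^\infty t^{-2}\log(1/|F(t)|)\,dt\le C$. Integrating over $\omega$ gives
\[
\int_{\|\xi-c\|_2\ge\ell_1}\frac{\log(1/|h(\xi)|)}{\|\xi-c\|_2^{d+1}}\,d\xi\le C .
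\]
So for one of the $J$ values of $R$, the mean of $\log(1/|h|)$ over the shell $R/4\le\|\xi-c\|_2\le R/2$ is at most $CR/J$. Put $r=\lceil2CR/J\rceil$. Then $|h|\ge e^{-r}$ on a set $\Omega$ that fills at least half of the shell.

Let $X$ be the set of lattice points within distance $C_1r$ of $\Omega$ at which $|h|\ge e^{-C_1r}$. By Lemma \ref{count} and double counting, $|X|(2C_1r)^d\ge r^d\operatorname{vol}\Omega$. Thus $|X|\ge c_0R^d$ with $c_0$ independent of $J$. Finally take $J$, and then $\ell_1$, so large that $C_1r\le\min(a_1,1/2)R$. The points of $X$ are then within $R$ of $c$ and are distinct modulo $M$.
\end{proof}

\subsection{A small ball estimate}
Since $y$ vanishes on $S$, the vector $w$ is degenerate in up to almost half of all directions. Some false solutions are therefore much more likely to fit the data than others. The next lemma balances this loss: these false solutions have correspondingly fewer distinct phase patterns.

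\begin{lemma}\label{ball}
There is a constant $a\in(0,1)$ with the following property. Let $U$ be a real subspace of $\C^N$ with $\dim U\le(1-\varepsilon_0)N$, and let $Q$ be the orthogonal projection onto $U^\perp$. Let $w$ be a Gaussian vector in $\C^N=\R^{2N}$ with any mean and with covariance $\succeq\varepsilon_0Q/2$. Suppose $\delta^{-a}\ge100N/\varepsilon_0$. Consider the event that $\|w\|_\infty\le\delta^{-a}$ and there are $g\in\C^N$ and $\tau\in[0,\delta^{-a}]$ such that, for all $j$,
\begin{gather}
\delta^a\le|g_j|\le1,\qquad\dist(g,U)\le\delta^{1-a},\label{adm}\\
\big|\ip{g_j}{w_j}+\tau|g_j|^2/2\big|\le\delta.\label{fit}
\end{gather}
This event has probability at most $\delta^{aN}$.
\end{lemma}
\begin{proof}
Let $\chi=\varepsilon_0/28$, $I=\lceil4/\varepsilon_0\rceil$ and $a=\chi^I$. For $g$ satisfying \eqref{adm}, let $e(g)=(g_j/|g_j|)_j$ be its phase vector. Let $E_g:\R^N\to\C^N$ be the isometry $r\mapsto(r_je(g)_j)_j$, and put $\Pi_g=E_gE_g^{\mathrm T}$.

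One of the intervals $(\delta^{\chi^i},\delta^{\chi^{i+1}}]$, $0\le i<I$, contains at most $N/I$ of the $N$ singular values of $QE_g$. Write the first such interval as $(\omega,\lambda]$, and let $\kappa$ be the number of singular values that are at most $\omega$. We call $(i,\kappa)$ the type of $g$, and treat one type at a time. Note that
\[
\delta\le\omega,\qquad\lambda=\omega^\chi\le\delta^a\le\varepsilon_0/(100N).
\]

\emph{Counting phase vectors.} Put $\nu=\omega/\lambda$, so that $\dist(g,U)\le\nu$. Take a $\nu$-net $\mathcal N$ of the ball of radius $2\sqrt N$ in $U$, with $|\mathcal N|\le(5\sqrt N/\nu)^{\dim U}\le\omega^{-\dim U}$.

Given $g$ of the fixed type, let $r$ range over the ball of radius $\lambda/2$ in the span of the $\kappa$ lowest right singular vectors of $QE_g$. Each $g+E_gr$ has phase vector $e(g)$ and entries of modulus at least $\lambda/2$. It is within $2\nu$ of $U$, hence within $3\nu$ of a point of $\mathcal N$. The phase vector of that point is within $12\omega/\lambda^2$ of $e(g)$ in the maximum norm. By comparing volumes, the ball of $r$'s contains at least $(\lambda/(14\nu))^\kappa\ge(\lambda^3/\omega)^\kappa$ points that are $7\nu$ apart. They give distinct points of $\mathcal N$.

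Let $\mathcal G$ be a maximal family of vectors of the fixed type whose phase vectors are more than $24\omega/\lambda^2$ apart in the maximum norm. Different members give disjoint subsets of $\mathcal N$. Therefore
\[
|\mathcal G|\le\omega^{\kappa-\dim U}\lambda^{-3\kappa}.
\]

\emph{The probability for one phase vector.} Suppose the event occurs with $g$ of the fixed type. By \eqref{fit}, $\|\Pi_gw+\tau g/2\|_\infty\le\nu$. Hence
\[
\|Q\Pi_gw\|_2\le\sqrt N\nu+\tau\nu/2\le\omega\lambda^{-2}.
\]
This condition involves only $e(g)$. For some $g'\in\mathcal G$ we have $\|(\Pi_g-\Pi_{g'})w\|_2\le48\sqrt N\omega\lambda^{-3}$, and so $\|Q\Pi_{g'}w\|_2\le\omega\lambda^{-4}$.

For fixed $g'$, the Gaussian vector $Q\Pi_{g'}w$ has covariance $\succeq\frac{\varepsilon_0}2(Q\Pi_{g'}Q)^2$. At least $N'=N-\kappa-N/I$ eigenvalues of this matrix exceed $\varepsilon_0\lambda^4/2\ge\lambda^6$. Bounding the density in these directions gives
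\[
\Pr\big(\|Q\Pi_{g'}w\|_2\le\omega\lambda^{-4}\big)\le(\omega\lambda^{-7})^{N'}.
\]

\emph{Union bound.} Since $3\kappa+7N'\le7N$, one type contributes at most
\[
\omega^{N-\dim U-N/I}\lambda^{-7N}\le\omega^{3\varepsilon_0N/4}\lambda^{-7N}=\lambda^{14N}\le\delta^{14aN}.
\]
There are at most $I(N+1)\le\delta^{-a}$ types.
\end{proof}

\subsection{A small patch determines a Fourier coefficient}
\begin{theorem}\label{local}
There is a constant $C_2\ge1$ such that for each $c\in G$ and each integer $\ell\in[C_2,\sqrt M]$, the following statement $\mathcal E(c,\ell)$ holds with probability at least $1-\exp(-3\ell^{d+1})$.

If $|w_j|\le e^\ell$ on $\Lambda(c,C_2\ell)$, then every $h\in V_1$ with $\|h\|_\infty\le e^\ell$ satisfies
\begin{equation}\label{loc}
|h_c|\le\max\Big\{e^{-\ell}\|h\|_\infty,\ \ e^{C_2\ell}\max_{j\in\Lambda(c,C_2\ell)}\big||w_j+h_j|^2-|w_j|^2\big|\Big\}.
\end{equation}
\end{theorem}
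\begin{proof}
\emph{Constants.} Take $c_0$ and $a$ from Lemmas \ref{flat} and \ref{ball}. Choose a small $\theta$ and a large integer $I'$ such that, for large $R$,
\begin{equation}\label{waste}
|\Lambda(c,(1+\theta)R)\setminus\Lambda(c,R)|+|\Lambda(c,R)|/I'+2^d\le\varepsilon_0c_0R^d/2 .
\end{equation}
Put $\gamma=\gamma(\theta)$ and $a_1=\gamma a^{I'}$, and take $J$ from Lemma \ref{flat}. Let $\ell_1=A\ell$, where $a_1A\ge2$ and $a_1c_0A^{d+1}\ge24$. Finally let $C_2\ge2^{J+2}A$ be so large that all estimates below that require a large $\ell$ are valid.

\emph{Choosing a scale and a level.} Suppose that $\mathcal E(c,\ell)$ fails because of $h$. Put $\tau=\sup_{\R^d}|h|$ and $g=h/\tau$. By \eqref{cart}, $\tau\le C_0e^\ell$ and $|g_c|\ge e^{-\ell}/C_0\ge e^{-\ell_1}$. Since $|h_c|\le\tau$, we also have
\begin{equation}\label{res}
\big|\ip{g_j}{w_j}+\tau|g_j|^2/2\big|\le e^{-C_2\ell}\qquad\text{on }\Lambda(c,C_2\ell).
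\end{equation}
Let $R$ be given by Lemma \ref{flat} for $g$, and write $\Lambda=\Lambda(c,R)$. For one of the levels $\delta=\exp(-\gamma a^iR)$, $0\le i<I'$, at most $|\Lambda|/I'$ points of $\Lambda$ satisfy $\delta<|g_j|<\delta^a$. Note that $\delta\ge e^{-\gamma R}$ and $\delta^{-a}\ge e^{a_1R}$. Define the symmetric sets
\[
T=\{j\in\Lambda:j\ne-j,\ |g_j|\ge\delta^a\},\qquad
T'=\Lambda(c,(1+\theta)R)\setminus\{j\in\Lambda:|g_j|\le\delta\},
\]
and write $|T|=2N$. By Lemma \ref{flat} and \eqref{waste},
\[
T\subset T',\qquad2N\ge c_0R^d/2,\qquad|T'|\le2(1+\varepsilon_0)N .
\]

\emph{A subspace of small dimension.} Let $\Hs_{T'}$ be the space of vectors in $\Hs$ supported in $T'$. Its complexification is $\C^{T'}$, and $P_2$ is a circulant matrix with diagonal entries $\dim V_2/m$. Hence the compression of $P_2$ to $\Hs_{T'}$ has trace $|T'|\dim V_2/m$. Let $U'$ be the span of its eigenvectors with eigenvalue above $1-\varepsilon_0$. By \eqref{basic},
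\[
\dim U'\le\frac{(1-4\varepsilon_0)(1+\varepsilon_0)}{1-\varepsilon_0}N\le(1-\varepsilon_0)N,
\]
and by the spectral theorem
\begin{equation}\label{gap}
\|Q_2f\|_2^2\ge\varepsilon_0\dist(f,U')^2\qquad(f\in\Hs_{T'}).
\end{equation}
Let $U\subset\Hs_T$ consist of the restrictions to $T$ of vectors in $U'$. It depends only on $T$ and $T'$.

Take $\psi$ from Lemma \ref{window} and put $f=\psi g1_{T'}$. Since $\psi g\in V_2$, we have $\|Q_2f\|_2\le\|f-\psi g\|_2\le2\delta|\Lambda|^{1/2}$. Also $\|(f-g)1_T\|_2\le\delta$. Now \eqref{gap} gives
\[
\dist(g1_T,U)\le\delta+2\delta(|\Lambda|/\varepsilon_0)^{1/2}\le\delta^{1-a}.
\]
For fixed sets $T,T'$ and any $f\in\Hs_T$, \eqref{basic} and \eqref{gap} also give
\[
\operatorname{Var}\ip fw\ge\varepsilon_0\dist(f,U')^2\ge\varepsilon_0\dist(f,U)^2 .
\]

\emph{Union bound.} Identify $\Hs_T$ with $\C^N$ by keeping one frequency from each pair $\pm j$. This halves inner products, so the restriction of $w$ satisfies the covariance hypothesis of Lemma \ref{ball}. Moreover $e^{-C_2\ell}\le\delta$ and $\delta^{-a}\ge e^{a_1R}\ge\max(C_0e^\ell,100N/\varepsilon_0)$. By \eqref{res}, the event of Lemma \ref{ball} occurs for the data $(R,\delta,T,T')$.

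For fixed data, that event has probability at most $\delta^{aN}\le\exp(-a_1c_0R^{d+1}/4)$. For each of the $J$ values of $R$ there are $I'$ levels and at most $e^{CR^d}$ pairs $(T,T')$. For large $\ell$ the total is at most $\exp(-a_1c_0\ell_1^{d+1}/8)\le\exp(-3\ell^{d+1})$.
\end{proof}

Let $\mathcal E$ be the event that $\mathcal E(c,\ell)$ holds for all $c\in G$ and all integers $\ell\in[L,\sqrt M]$. Then
\[
\Pr(\mathcal E\text{ fails})\le m\sum\nolimits_{\ell\ge L}e^{-3\ell^{d+1}}\le1/m .
\]
From now on Lemma \ref{window} is used with $\theta=1$, and $\gamma=\gamma(1)$. To an integer $\ell$ we attach the radius
\begin{equation}\label{radius}
R=(2C_2+2)\ell/\gamma .
\end{equation}

\begin{proof}[Proof of Theorem \ref{stab}]
Put $h=\hat x'-\hat x\in V_0$ and $\Delta=b'-b$. For an array $f$ let $f^*_c=\max_jW(c,j)|f_j|$. Since $\sum_cW(c,j)\le C_3$, we have $\|f^*\|_p\le C_3\|f\|_p$ for all $p$. Let $\ell_0\ge C_2$ be a large constant.

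Fix $c$ and an integer $\ell\in[\ell_0,\sqrt M]$ such that $\mathcal E(c,\ell)$ holds and $w_c^*\le e^{\ell/2}$. Let $\psi$ be the window at $c$ with radius \eqref{radius}. Then $\|\psi f\|_\infty\le(5R)^{d+1}f_c^*$ for every $f$. In particular $\|\psi w\|_\infty\le e^\ell/3$, and $|w_j|\le e^\ell$ on $\Lambda(c,R)$. We claim that
\begin{equation}\label{point}
|h_c|\le4e^{-\ell}\|\psi h\|_\infty+4e^{C_2\ell}\|\psi\Delta\|_\infty .
\end{equation}
Suppose first that $\|\psi h\|_\infty>e^\ell$. At a maximizing point $j$ we have $|h_j|\ge\max(3,3|w_j|)$, so $|\Delta_j|\ge|h_j|^2/3\ge|h_j|$. Hence $|h_c|\le2\|\psi h\|_\infty\le2\|\psi\Delta\|_\infty$. Otherwise \eqref{loc} applies to $\psi h\in V_1$. On $\Lambda(c,R)$,
\[
\big||w_j+\psi_jh_j|^2-|w_j|^2\big|\le2\|\psi\Delta\|_\infty+12e^{\ell-\gamma R}\|\psi h\|_\infty ,
\]
and \eqref{point} follows from $\psi_c\ge1/2$.

For large $\ell_0$, \eqref{point} implies $|h_c|\le h_c^*/(2C_3)+e^{(C_2+1)\ell}\Delta_c^*$. If such an integer $\ell=\ell_c$ exists for every $c$, taking norms gives
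\begin{equation}\label{weighted}
\|h\|_p\le2\big\|\big(e^{(C_2+1)\ell_c}\Delta_c^*\big)_{c\in G}\big\|_p .
\end{equation}
On $\mathcal E$ we may take $\ell_c=\lceil L+2\log B\rceil$ for all $c$. This proves (a).

For (b), let $\lambda_c$ be the least integer $\lambda\ge\ell_0$ such that $\mathcal E(c,\ell)$ holds whenever $\lambda\le\ell\le\sqrt M$. Then $\Pr(\lambda_c>\ell)\le2e^{-3\ell^{d+1}}$ for integers $\ell\ge\ell_0$, so every exponential moment of $\lambda_c$ is bounded independently of $m$. On $\mathcal E$, if a spectral bound exists, we may take $\ell_c=\lambda_c+\lceil2\log(1+w_c^*)\rceil$. By \eqref{weighted} and H\"older's inequality,
\[
\|h\|_{(2)}\le C\,\|e^{(C_2+1)\lambda}\|_{(8)}\,\|(1+w^*)^{2C_2+2}\|_{(8)}\,\|\Delta^*\|_{(4)} .
\]
By Markov's inequality the first norm on the right is at most $C/t$ with probability at least $1-t$. The second is at most $(2+\|w\|_{(C)})^C$, and the third is at most $C_3\|\Delta\|_{(4)}$. Parseval's identity completes the proof.
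\end{proof}

\textit{Remark}: The trace bound on $\dim U'$ is Landau's argument from sampling theory \cite{Landau}. Sorting vectors by their structure, and weighing the size of each class against its small ball probability, is a standard strategy for random matrices \cite{RV}. Local systems followed by stitching appear in phase retrieval when the measurements are designed to be local \cite{IVW}. Here the locality comes from the support constraint, and the random background makes each local nonlinear problem well posed.

\section{Algorithm for the recovery of the sample}
We are given $y$, a noise level $\eta>0$, and data $\tilde b$ with $\|\tilde b-b\|_\infty\le\eta$. The noise may depend on $x$ and $y$ in any way. Exact data can be used with any $\eta>0$. We count arithmetic operations and comparisons of real numbers.

\begin{theorem}\label{alg}
Fix any sample $x$.

(a) With probability at least $1-1/m$, for every spectral bound $B$ and all $\eta,\tilde b$ as above, Algorithm 1 returns $\tilde x$ with
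\[
\|\tilde x-x\|_{(2)}\le\|\widehat{\tilde x}-\hat x\|_\infty\le(Be^L)^C\eta .
\]
The number of operations is at most
\[
m\,\exp\!\big(C(\log m)^{d/(d+1)}+C(\log B)^d\big)\,\log(2+1/\eta).
\]

(b) Suppose $\mu=0$, a bound $B_0\ge\max(2,\|\hat x\|_\infty)$ is given, and $1/m\le\eta\le B_0^{-C}$. Then one round with smaller patches returns $\tilde x$ with $\mathbb E\|\tilde x-x\|_{(2)}^2\le\eta^{1/C}$, using $Cm\log m+m\exp(C\log^d(1/\eta))$ operations.
\end{theorem}

Part (b) says that, at a fixed small noise level, the cost is that of a constant number of fast Fourier transforms and the error does not grow with $m$.

The algorithm keeps an estimate $\tilde u\in V_0$ and a bound $\tau\ge\|\tilde u-u\|_\infty$. At each frequency $c$ it looks for a correction that fits the data near $c$. With $R$ as in \eqref{radius}, let $\mathcal F_c$ be the set of $f\in\Hs$ supported in $\Lambda(c,2R)$ such that
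\begin{equation}\label{feas}
\|f\|_2^2\le\tau^2e^{\ell/2},\qquad
\sum_{j\in\Lambda(c,R)}\Big(|\tilde u_j+(P_1f)_j+v_j|^2-\tilde b_j\Big)^2\le\tau^2e^{-\gamma R}.
\end{equation}
Let $P_S$ be the orthogonal projection of $\C^G$ onto the transforms of real arrays supported in $S$.

\begin{algorithm}[!htb]
\caption{The patch search method}
\textbf{Input:} the data $\tilde b$, the background $y$, a spectral bound $B$, the noise level $\eta$.\\
\textbf{Output:} the inverse transform $\tilde x$ of the final $\tilde u$.\\[1mm]
\textbf{Initialization:} $\ell=\lceil L+2\log(2B)\rceil$, $R$ as in \eqref{radius}, $\tilde u=0$, $\tau=2B$.\\[1mm]
\textbf{General step}, repeated while $\eta\le\tau e^{-\gamma R}$:
\begin{enumerate}
\item For each $c\in G$, find a number $\xi_c$ within $\tau e^{-\ell/2}/2$ of $(P_1f)_c$ for some $f\in\mathcal F_c$. If $\mathcal F_c$ is empty, put $\xi_c=0$.
\item Replace $\tilde u$ by $P_S(\tilde u+\xi)$, and $\tau$ by $\tau/2$.
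\end{enumerate}
\end{algorithm}

\begin{lemma}\label{cost}
Step 1 takes $\exp(C\ell^d)$ operations for each $c$.
\end{lemma}
\begin{proof}
By \cite[Theorem 1.1]{Renegar}, the solvability of $s$ polynomial inequalities of degree at most $q$ in $N$ real variables can be decided with $(sq)^{O(N)}$ operations. The system \eqref{feas} has two inequalities, of degree at most four, in $O(\ell^d)$ real variables. Its coefficients involve entries of the circulant matrix $P_1$, which are computed once by a fast Fourier transform.

Four more linear inequalities confine $(P_1f)_c$ to a square in $\C$. Start with the square of side $2\tau e^{\ell/4}$ centred at $0$, and pass repeatedly to a quarter for which the system is solvable. After $O(\ell)$ steps its centre is a valid $\xi_c$.
\end{proof}

\begin{lemma}\label{step}
Let $\ell\le\sqrt M$ be an integer larger than a suitable constant. Suppose that $\tilde u\in V_0$, $\|\tilde u-u\|_\infty\le\tau\le e^{\ell/2}$ and $\eta\le\tau e^{-\gamma R}$. If $\mathcal E(c,\ell)$ holds and $|w_j|\le e^\ell$ on $\Lambda(c,R)$, then
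\[
|\tilde u_c+\xi_c-u_c|\le\tau e^{-\ell/2}.
\]
\end{lemma}
\begin{proof}
We first show that $\mathcal F_c$ is not empty. Take $\psi$ from Lemma \ref{window} and put $f=\psi(u-\tilde u)1_{\Lambda(c,2R)}$. Then $\|f\|_2^2\le\tau^2|\Lambda(c,2R)|\le\tau^2e^{\ell/2}$. Since $\psi(u-\tilde u)\in V_1$,
\[
\|P_1f-\psi(u-\tilde u)\|_2\le\|f-\psi(u-\tilde u)\|_2\le\tau e^{-\gamma R}.
\]
Thus $|\tilde u+P_1f-u|\le2\tau e^{-\gamma R}$ on $\Lambda(c,R)$, and each residual in \eqref{feas} has modulus at most $7\tau e^{\ell-\gamma R}$. As $\gamma R\ge4\ell$, it follows that $f\in\mathcal F_c$.

Now let $f$ be any element of $\mathcal F_c$, and put $h=\tilde u+P_1f-u\in V_1$. Then $\|h\|_\infty\le2\tau e^{\ell/4}\le e^\ell$. On $\Lambda(c,R)$,
\[
\big||w_j+h_j|^2-|w_j|^2\big|\le\tau e^{-\gamma R/2}+\eta\le2\tau e^{-(C_2+1)\ell}.
\]
By \eqref{loc}, $|h_c|\le2\tau e^{-3\ell/4}\le\tau e^{-\ell/2}/2$. Adding the tolerance of Step 1 proves the lemma.
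\end{proof}

\begin{proof}[Proof of Theorem \ref{alg}]
(a) Work on the event $\mathcal E$. Initially $\|u\|_\infty\le2B=\tau\le e^{\ell/2}$. If $\|\tilde u-u\|_\infty\le\tau$ at the start of a round, Lemma \ref{step} gives $\|\tilde u+\xi-u\|_\infty\le\tau e^{-\ell/2}$.

The projection $P_S$ fixes $u$. It consists of Hermitian symmetrization and convolution with a product of Dirichlet kernels, so its norm on $\ell^\infty$ is at most $(C\log m)^d\le e^{\ell/2}/2$. Hence the bound $\|\tilde u-u\|_\infty\le\tau$ survives the halving of $\tau$. At termination $\tau<e^{\gamma R}\eta\le(Be^L)^C\eta$, which is the error bound.

Since $e^{\gamma R}\ge2B$, there are at most $C\log(2+1/\eta)$ rounds. By Lemma \ref{cost}, each takes $m\exp(C\ell^d)+Cm\log m$ operations.

(b) Run Step 1 once, with $\tilde u=0$, $\tau=B_0$ and $\ell=\lfloor\log(1/\eta)/(2C_2+2)\rfloor$. Project each $\xi_c$ onto the disc of radius $B_0$, which contains $u_c$, and then apply $P_S$.

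The assumptions on $\eta$ ensure that $\ell$ is large, $\ell\le\sqrt M$, $5B_0^2\le e^{\ell/2}$ and $\eta\le\tau e^{-\gamma R}$. By Theorem \ref{local} and the Gaussian tail bound, the remaining hypotheses of Lemma \ref{step} fail at a given $c$ with probability at most $e^{-\ell}$. In that case the error at $c$ is still at most $2B_0$. Therefore
\[
\mathbb E|\xi_c-u_c|^2\le5B_0^2e^{-\ell}\le e^{-\ell/2}\le\eta^{1/C}.
\]
The projection $P_S$ does not increase the $\ell^2$ error, and Lemma \ref{cost} gives the cost.
\end{proof}

\section{Sharpness}
\subsection{The size of the background}
Since $b_j=b_{-j}$, there are at most $(m+2^d)/2$ distinct measurements. If $k<n-2^d$, this is less than $n$. For any background, the polynomial map $x\mapsto b$ has its maximal rank on an open set of full measure. By the constant rank theorem, its fibres through that set have positive dimension. So almost every sample is undetermined, and the ratio two is optimal.

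\subsection{The amplification of noise}
Suppose that the sample is white Gaussian, as in the first experiment of \cite{YW}, and that $\mu=0$. Then $B=O(\sqrt{\log m})$, and Theorems \ref{stab}(a) and \ref{alg}(a) give the amplification $e^{CL}$. This has the correct form, however large the fixed ratio is.

\begin{theorem}\label{lower}
Let $m\le Kn$ for a fixed $K$, and let all entries of $z$ be independent $\mathcal N(0,1)$. There is $c_1=c_1(d,K)>0$ such that for large $m$, with probability at least $1-1/m$, there are samples $x'\ne x$ arbitrarily close to $x$ with
\[
\|\hat x'-\hat x\|_p\ge e^{c_1L}\|b'-b\|_p\qquad\text{for all }1\le p\le\infty .
\]
\end{theorem}
\begin{proof}
Constants now depend on $d$ and $K$. Carry out the construction of Lemma \ref{window} with $\theta=1$ and $\beta=K^{-1/d}/3$. Each window $\psi$ is then the transform of a real array supported in $S$.

Take one frequency from each set $\{j,-j\}$. The corresponding variables $\operatorname{Re}w_j$ are independent centred Gaussians of variance $1/2$ or $1$. Hence the event
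\begin{equation}\label{rare}
|\operatorname{Re}w_j|\le e^{-\gamma R}\quad\text{for all }j\in\Lambda(c,2R)
\end{equation}
has probability at least $\exp(-CR^{d+1})$. This is at least $m^{-1/2}$ if $R$ is a small constant multiple of $L$. There are at least $m/(CR^d)$ disjoint patches, and their events are independent. So with probability at least $1-1/m$, \eqref{rare} holds for some $c$ and also $\|w\|_\infty\le3\sqrt{\log m}$.

Take the window at this $c$, and define $\hat x'=\hat x+t\psi$ with $0<t\le e^{-\gamma R}$. Then $\|\hat x'-\hat x\|_p\ge t/2$ and $b'_j-b_j=2t\psi_j\operatorname{Re}w_j+t^2\psi_j^2$. Using \eqref{rare} on the patch and Lemma \ref{window} off it, we get
\[
\|b'-b\|_p\le\|b'-b\|_1\le Cte^{-\gamma R}\big(R^d+\sqrt{\log m}\big)\le te^{-\gamma R/2}/2 .\qedhere
\]
\end{proof}

The mechanism is that of Lifshitz tails for random operators: the worst conditioning comes from a rare patch, here one in which the phases line up. Such patches are too rare to affect the averaged bound of Theorem \ref{stab}(b).

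\section{Conclusion}
With a Gaussian background slightly larger than the sample, one diffraction pattern determines the sample stably, and the nonconvex problem splits into small problems that can be solved globally. For polynomially bounded 1-D samples, and for samples without tall spectral peaks in any dimension, efficient recovery therefore begins at the ratio where recovery becomes possible.

The results have three limitations. First, the guarantee is for each fixed sample, and not for all samples with one background. Second, the constants are very large. Algorithm 1 is a complexity result, and we make no claim about its performance at practical sizes. Third, for $d\ge2$ and spectral peaks of polynomial height relative to the background, which photographs often have, the stability bound is polynomial but our running time is only quasi-polynomial. We do not know whether polynomial time is possible for all such samples at every ratio above two.

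\end{document}
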